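# Exact prophet inequalities for controlled diffusions with random inputs of unspecified dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares a controller who observes a random input up to the current time with a prophet who sees it $\delta$ units of time ahead. The input is independent of the driving noise and otherwise arbitrary. The state is a non-degenerate diffusion in $\mathbf R^n$ with state-independent coefficients, and the running cost or reward is non-negative and does not depend on the control. We show that the ratio of the two values is bounded over all inputs and payoffs if and only if the diffusion matrix is not controlled. For unit diffusion and a drift chosen from a compact convex set, we find the best constants in every dimension and for every $\delta$. For a scalar drift in $[-K,K]$, the extreme ratios are $2\mathbf E(\xi\pm K\sqrt\delta)_+^2$, where $\xi$ is standard normal.

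## Introduction

This paper studies diffusions controlled in the presence of an observable but unpredictable input process $Z(t)$. The value functions of such problems are described by backward stochastic Hamilton–Jacobi–Bellman (HJB) equations, which go back to Peng (1992). Dokuchaev (2019) derived an equation of this kind that contains no parameters of an evolution law for $Z$.

The law of $Z$ still enters that equation through conditional expectations, so a controller needs a model of $Z$ in order to use it. It is natural to ask how much any knowledge of the dynamics can be worth. No model is better than knowing the future path, so the question can be put as follows. *What is the largest factor, over all inputs and all non-negative payoffs, by which a prophet can outperform an ordinary controller? Can this factor be guaranteed with no model of $Z$ at all?*

Bounds of this kind are called prophet inequalities. In optimal stopping, the best factor is 2 for independent rewards, and there is no horizon-free factor for dependent ones; see Krengel and Sucheston (1978) and Hill and Kertz (1992). In continuous time, foresight has been evaluated for specific models of the input; see Bayraktar and Zhou (2017), Ernst *et al* (2017), and Bank *et al* (2022).

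The closest work known to us is Merlis *et al* (2024). It treats finite Markov decision processes with rewards that are independent in time. It expresses the worst-case ratio through max–min problems for occupation measures, and shows that rare large rewards are the worst case. Our proof of sharpness uses the same idea.

We allow arbitrary dependence in time. We treat diffusions in $\mathbf R^n$ whose coefficients do not depend on the state, with payoffs that do not depend on the control. The factor turns out to be finite exactly when the diffusion matrix is not controlled. In particular, the Cordes conditions used in Dokuchaev (2019) do not make it finite.

For additive drift control with unit diffusion we determine the factor exactly. The constants are given by the masses of the upper and lower envelopes of all attainable densities of the state. These masses are obvious candidates for one-sided bounds. The main point is that each envelope, once normalised, is itself the density of a controlled process, and that the same process gives the required bound at all earlier times. Against a prophet who sees the whole path, the resulting control depends neither on the law of $Z$ nor on the payoff.

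Section 1 states the problem and Section 2 collects the background. The results are in Section 3 and their proofs in Section 4. Section 5 discusses what remains open.

## 1. Stochastic control problem

Fix $T>0$. Let $w$ be an $n$-dimensional Wiener process, let $Z$ be a càdlàg process on $[0,T]$ with values in $\mathbf R^d$, and let $a$ be a random vector in $\mathbf R^n$. These three objects are independent. Let $\Delta\subset\mathbf R^m$ be compact. The state $y=y^u$ satisfies

$$dy(t)=f(u(t),Z(t),t)\,dt+\beta(u(t),Z(t),t)\,dw(t),\qquad y(0)=a.\tag{1.1}$$

The functions $f$ and $\beta$ are bounded and continuous, and $b=\beta\beta^\top/2$ is uniformly positive definite. For a bounded Borel function $\varphi\ge0$, put

$$F(u)=\mathbf E\int_0^T\varphi(y^u(t),Z(t),t)\,dt .$$

This is the model of Dokuchaev (2019) in the whole space, with $f,\beta$ independent of the state and with $\varphi$ non-negative and independent of the control. We treat $F$ both as a reward and as a cost.

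#### Admissible controls

For $\delta\in[0,T]$, let $\mathcal U_\delta$ be the class of $\Delta$-valued processes that are progressively measurable for the filtration generated by

$$a,\qquad w(s),\ s\le t,\qquad Z(s),\ s\le (t+\delta)\wedge T .$$

We write such a control as a functional $u(t,a,Z,w)$. As in Peng (1992), controls are functionals of the noise rather than state feedbacks, so (1.1) is simply an integral. The ordinary controller uses $\mathcal U_0$. The prophet who knows the whole path uses $\mathcal U_T$.

Fix $f,\beta,\Delta,T$ and the law of $a$. Let $C^+(\delta)$ and $C^-(\delta)$ be the smallest constants such that

$$\sup_{\mathcal U_\delta}F\le C^+(\delta)\sup_{\mathcal U_0}F,\qquad \inf_{\mathcal U_0}F\le C^-(\delta)\inf_{\mathcal U_\delta}F$$

for all $Z$ and all $\varphi$. A constant is $+\infty$ if no finite one works.

The exact results concern the following case.

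**Condition 1.1.** The set $\Delta\subset\mathbf R^n$ is convex and contains $0$, $f(v,z,t)=v+f_0(z,t)$, and $\beta$ is the identity matrix.

The requirement $0\in\Delta$ is only a normalisation, since a constant can be moved into $f_0$.

## 2. Some background definitions and results

Let $\gamma_t$ be the density of $w(t)$, and let $\nabla^2$ denote the Laplacian. In formulas with a sign $\pm$, the symbol $\operatorname{opt}$ means $\sup$ for $+$ and $\inf$ for $-$.

We use two known facts.

**Lemma 2.1.** *Let $dY=c(t)dt+\beta(t)dw$, where $c$ is bounded and progressively measurable, and $\beta$ is non-random, bounded and uniformly non-degenerate. For $0\le s<t\le T$, the conditional law of $Y(t)-Y(s)$, given the past at time $s$, has a density between $L^{-1}\gamma_{(t-s)/L}$ and $L\gamma_{L(t-s)}$. Here $L$ depends only on $n$, $T$ and the bounds for $c$, $\beta$ and $\beta^{-1}$.*

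Indeed, condition on an event from the past. By Gyöngy (1986), Theorem 4.6, the increment then has the same law as that of a diffusion with coefficient $\beta(t)$ and a bounded measurable drift. The estimates of Aronson (1967) apply to this diffusion.

For the rest of this section, $\Delta\subset\mathbf R^n$ is compact and convex, and $0\in\Delta$. Let $\mathcal W$ be the class of $\Delta$-valued processes on $[0,\infty)$ that are progressively measurable for the filtration of $w$ alone. Put

$$Y^u(t)=w(t)+\int_0^tu(s)\,ds,\qquad S(p)=\max_{c\in\Delta}c\cdot p,\qquad H^\pm(p)=\operatorname*{opt}_{c\in\Delta}(-c\cdot p)=\pm S(\mp p).$$

**Lemma 2.2** (see Fleming and Rishel (1975), Chapter VI). *Let $k\in C^2(\mathbf R^n)$ be bounded together with its first and second derivatives. Then $v(t,x)=\operatorname{opt}_{u\in\mathcal W}\mathbf E\,k(x-Y^u(t))$ is the unique bounded classical solution with bounded gradient of*

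$$\partial_tv=\tfrac12\nabla^2v+H^\pm(\nabla v)\tag{2.1}$$

*with $v(0,\cdot)=k$.*

#### Envelopes of the attainable densities

**Lemma 2.3.** *For every $t>0$, the densities of $Y^u(t)$, $u\in\mathcal W$, have a least continuous a.e. majorant $q^+(t,\cdot)$ and a greatest continuous a.e. minorant $q^-(t,\cdot)$. The functions $q^\pm$ are classical solutions of (2.1) for $t>0$, and they obey the two-sided bounds of Lemma 2.1.*

The proof is in Section 4.1. We put

$$M^\pm(t)=\int_{\mathbf R^n}q^\pm(t,x)\,dx,\qquad g^\pm(t,x)=\frac{q^\pm(t,x)}{\gamma_t(x)} .$$

Thus $0<M^-\le1\le M^+<\infty$.

#### On the envelopes: some historical remarks

When $\Delta$ is a box, the envelopes are known explicitly; see Qian and Zheng (2002) and Baños and Krühner (2016). In coding theory, the normalised upper envelope of a family of densities is the normalised maximum likelihood density of Shtarkov (1987). For constant controls, its normalising mass is the Wills functional of a multiple of $\Delta$; see Mourtada (2023).

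A normalised envelope need not belong to the closed convex hull of the family. Theorem 3.1 shows that, for adapted drifts, it belongs to the family itself. The control there is the drift of Föllmer (1985) associated with the envelope. What has to be proved is that this drift is admissible and that it also works at intermediate times.

## 3. The main results

**Theorem 3.1.** *Let $\Delta\subset\mathbf R^n$ be compact and convex, with $0\in\Delta$, and let $\delta>0$. For $t\in[0,\delta]$, put*

$$h^\pm(t,x)=\mathbf E\,g^\pm(\delta,x+w(\delta-t)),\qquad \alpha^\pm=\nabla\log h^\pm .$$

*Then $\alpha^\pm$ takes values in $\Delta$, and the equation*

$$dX^\pm=\alpha^\pm(t,X^\pm)\,dt+dw,\qquad X^\pm(0)=0,$$

*has a unique strong solution on $[0,\delta]$. The densities $p^\pm(t,\cdot)$ of $X^\pm(t)$ satisfy*

$$q^+(t,\cdot)\le M^+(\delta)\,p^+(t,\cdot),\qquad q^-(t,\cdot)\ge M^-(\delta)\,p^-(t,\cdot),\qquad 0<t\le\delta,\tag{3.1}$$

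*with equality at $t=\delta$.*

**Theorem 3.2.** *Let Condition 1.1 hold, and let $0<\delta\le T$.*

1. *For every $Z$ and every $u\in\mathcal U_\delta$, there are $u^+,u^-\in\mathcal U_0$ such that, for all $t\in(0,T]$ and all Borel sets $A$, almost surely,*
$$M^-(\delta)\,\mathbf P(y^{u^-}(t)\in A\,|\,a,Z)\le \mathbf P(y^{u}(t)\in A\,|\,a,Z)\le M^+(\delta)\,\mathbf P(y^{u^+}(t)\in A\,|\,a,Z).$$
*If $\delta=T$, one can take $u^\pm(t)=\alpha^\pm(t,X^\pm(t))$, whatever $u$ and the law of $Z$ are.*

2. *For every law of $a$,*
$$C^+(\delta)=M^+(\delta),\qquad C^-(\delta)=1/M^-(\delta).$$

In particular, the constants do not depend on the horizon $T\ge\delta$. They can be evaluated as follows.

**Corollary 3.1.** *Let Condition 1.1 hold, and let $0<\delta\le T$.*

1. *If $\Delta=\prod_{i=1}^n[-K_i,K_i]$ and $\xi$ is a scalar standard normal variable, then*
$$M^\pm(\delta)=\prod_{i=1}^n2\,\mathbf E\big(\xi\pm K_i\sqrt\delta\big)_+^2 .$$

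2. *Let $\ell=\mathbf E\,S(w(1))$ be the Gaussian width of $\Delta$, and let $R$ be the radius of the smallest ball containing $\Delta$. Then, in every dimension,*
$$\big|\log C^\pm(\delta)-2\ell\sqrt\delta\,\big|\le R^2\delta .$$

**Remark 3.1.** For $n=1$ and $K\sqrt\delta=1$, we get $C^+\approx3.85$ and $C^-\approx6.64$. For a short window, $C^\pm=1+2\ell\sqrt\delta+O(\delta)$. For a Euclidean ball of radius $R$, $\log C^\pm\sim2R\sqrt{n\delta}$ as $n\to\infty$.

Rewards and costs behave differently for long windows. If $\Delta$ has interior points, comparison with cubes shows that $C^+(\delta)$ is of order $\delta^n$ as $\delta\to\infty$, while $C^-(\delta)$ grows exponentially.

The last theorem covers the general equation (1.1), where $Z$ may affect both coefficients.

**Theorem 3.3.** *Let $0<\delta\le T$.*

1. *Suppose that $b$ does not depend on the control. Then $C^\pm(\delta)\le C$, where $C$ depends only on $n$, $T$ and the bounds for $f$, $b$ and $b^{-1}$. This factor is guaranteed by the control (4.6), which uses neither $\varphi$ nor the law of $Z$.*

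2. *Suppose that $b(\cdot,z,t)$ is non-constant for some $(z,t)$. Then $C^+(\delta)=C^-(\delta)=+\infty$.*

**Remark 3.2.** Part 2 holds however short the window is and however weakly $b$ depends on the control. It therefore includes coefficients that satisfy the Cordes conditions of Dokuchaev (2019), Lemma 2.1.

## 4. Proofs

### 4.1. Proof of Lemma 2.3

For $t\ge\varepsilon>0$, put

$$q^\pm_\varepsilon(t,x)=\operatorname*{opt}_{u\in\mathcal W}\mathbf E\,\gamma_\varepsilon\big(x-Y^u(t-\varepsilon)\big).\tag{4.1}$$

The expectation in (4.1) is the continuous density of $Y(t)$ for the control that equals $u$ up to time $t-\varepsilon$ and vanishes afterwards. Hence $q_\varepsilon^\pm$ obeys the bounds of Lemma 2.1. As $\varepsilon$ decreases, this class of controls grows. Therefore $q^+_\varepsilon$ increases and $q^-_\varepsilon$ decreases. Call the limits $q^\pm$.

By Lemma 2.2, $q_\varepsilon^\pm$ solves (2.1), which can be read as a heat equation with a bounded drift. Interior $W^{1,2}_p$ estimates bound $\nabla q^\pm_\varepsilon$ locally in a Hölder norm, uniformly in small $\varepsilon$. Since $H^\pm$ is Lipschitz, the Schauder estimates apply. Thus $q^\pm_\varepsilon\to q^\pm$ in $C^{1,2}_{\rm loc}$ for $t>0$, and $q^\pm$ solves (2.1).

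For a fixed $u$, the densities in (4.1) lie between $q^-(t,\cdot)$ and $q^+(t,\cdot)$, and they converge weakly to the law of $Y^u(t)$. So $q^+$ is a majorant and $q^-$ is a minorant. They are extremal, because at each point they are the supremum and the infimum of continuous attainable densities. $\square$

### 4.2. Proof of Theorem 3.1

**Proposition 4.1.** *We have $\nabla\log g^\pm(t,x)\in\Delta$. The same holds for $g^\pm_\varepsilon=q^\pm_\varepsilon/\gamma_t$.*

*Proof.* Put $s=t-\varepsilon$ and $\theta=x/t$. For $u\in\mathcal W$, let $\tilde u$ be the same functional evaluated at the path $r\mapsto w(r)+r\theta$. The Cameron–Martin formula gives

$$\mathbf E\,\gamma_\varepsilon(x-Y^u(s))=\mathbf E\Big[\gamma_\varepsilon\big(\varepsilon\theta-Y^{\tilde u}(s)\big)\,e^{-\theta\cdot w(s)-s|\theta|^2/2}\Big].$$

We have $\gamma_\varepsilon(\varepsilon\theta-Y)=\gamma_\varepsilon(Y)e^{\theta\cdot Y-\varepsilon|\theta|^2/2}$, and $u\mapsto\tilde u$ is a bijection of $\mathcal W$. Consequently,

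$$g^\pm_\varepsilon(t,x)=(2\pi t)^{n/2}\operatorname*{opt}_{u\in\mathcal W}\mathbf E\Big[\gamma_\varepsilon(Y^u(s))\exp\Big(x\cdot\frac1t\int_0^su(r)\,dr\Big)\Big].$$

The vector $t^{-1}\int_0^su\,dr$ lies in $\Delta$, because $\Delta$ is convex and contains $0$. Hence

$$g_\varepsilon^\pm(t,x+z)\le e^{S(z)}g_\varepsilon^\pm(t,x).$$

This inequality passes to the limit $\varepsilon\to0$. It gives $z\cdot\nabla\log g\le S(z)$ for all $z$, for both $g=g_\varepsilon^\pm$ and $g=g^\pm$. This means that $\nabla\log g\in\Delta$. $\square$

The next proof obtains a differential inequality from a scaling family, in the manner of Bénilan and Crandall (1981). At each point we dilate $\Delta$ about the control that is optimal at that point.

**Proposition 4.2.** *For $t>0$, we have $\pm\big(\partial_t+\tfrac12\nabla^2\big)g^\pm\ge0$.*

*Proof.* Write $q=q^\pm$, and fix $(t,x)$. By (2.1), there is $c\in\Delta$ such that, at this point,

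$$\partial_tq+c\cdot\nabla q=\tfrac12\nabla^2q .\tag{4.2}$$

For $\lambda\ge1$, the set $\Delta_\lambda=c+\lambda(\Delta-c)$ contains $\Delta$, by convexity. A process $Y$ has unit diffusion and drift in $\Delta$ if and only if

$$r\mapsto\lambda^{-1}Y(\lambda^2r)-(\lambda-1)cr$$

has unit diffusion and drift in $\Delta_\lambda$. By the characterisation in Lemma 2.3, the envelope for $\Delta_\lambda$ is therefore

$$q_{[\lambda]}(t,x)=\lambda^n\,q\big(\lambda^2t,\ \lambda x+\lambda(\lambda-1)ct\big).$$

Enlarging the control set raises the upper envelope and lowers the lower one. So $\pm(q_{[\lambda]}-q)\ge0$. Differentiation at $\lambda=1$ gives

$$\pm\big[nq+2t\,\partial_tq+(x+tc)\cdot\nabla q\big]\ge0 .$$

Substituting (4.2), we eliminate $c$:

$$\pm\Big[\partial_tq+\tfrac12\nabla^2q+\frac xt\cdot\nabla q+\frac ntq\Big]\ge0 .\tag{4.3}$$

The function $G=1/\gamma_t$ satisfies $\nabla G=(x/t)G$ and $(\partial_t+\frac12\nabla^2)G=(n/t)G$. Hence the bracket in (4.3) equals $\gamma_t(\partial_t+\frac12\nabla^2)(qG)$. $\square$

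We can now prove the theorem. By Lemma 2.1, $g^\pm(t,0)$ is bounded for $t\in(0,\delta]$. By Proposition 4.1, it follows that $g^\pm(t,x)\le Ce^{C|x|}$. Proposition 4.2 and the Itô formula, with localisation, then give

$$g^+(t,x)\le h^+(t,x),\qquad g^-(t,x)\ge h^-(t,x),\qquad 0<t\le\delta,\tag{4.4}$$

with equality at $t=\delta$. Also, $h^\pm(0,0)=M^\pm(\delta)$.

Differentiating under the expectation shows that $\nabla h^\pm/h^\pm$ is a weighted average of values of $\nabla\log g^\pm(\delta,\cdot)$. So $\alpha^\pm$ takes values in $\Delta$. It is bounded, and smooth for $t<\delta$, so $X^\pm$ exists and is unique.

By the Girsanov theorem, the law of $X^\pm$ has density $g^\pm(\delta,w(\delta))/M^\pm(\delta)$ with respect to the Wiener measure. Thus $p^\pm(t,\cdot)=\gamma_th^\pm(t,\cdot)/M^\pm(\delta)$. Multiplying (4.4) by $\gamma_t$, we obtain (3.1). $\square$

### 4.3. Proof of Theorem 3.2

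*Part 1.* The ordinary controller spends the first $\delta$ units of time producing the normalised envelope, and then copies the prophet with a lag. Put $w^\delta(s)=w(\delta+s)-w(\delta)$ and

$$u^\pm(t)=\begin{cases}\alpha^\pm(t,X^\pm(t)),&t\le\delta,\\ u(t-\delta,a,Z,w^\delta),&t>\delta.\end{cases}$$

At time $t$, this control uses $Z$ and $w$ only up to $t$. Hence $u^\pm\in\mathcal U_0$.

Condition on $(a,Z)$. All controls then belong to $\mathcal W$, and the states $y$ differ from the processes $Y$ by the same non-random shift. So it suffices to compare the laws of $Y^u(t)$ and $Y^{u^\pm}(t)$. For $t\le\delta$, the claim follows from Lemma 2.3 and (3.1).

Let $t>\delta$, and let $\nu$ be the law of $Y^u(t-\delta)$. Given $w$ up to time $t-\delta$, the increment $Y^u(t)-Y^u(t-\delta)$ has a density between $q^-(\delta,\cdot)$ and $q^+(\delta,\cdot)$. So the density of $Y^u(t)$ lies between $q^-(\delta,\cdot)*\nu$ and $q^+(\delta,\cdot)*\nu$.

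On the other hand, $Y^{u^\pm}(t)$ is the sum of $X^\pm(\delta)$ and an independent vector with law $\nu$. By the equality case of (3.1), its density is $q^\pm(\delta,\cdot)*\nu/M^\pm(\delta)$. This proves part 1.

*Part 2.* Integrating $\varphi$ in part 1 gives $M^-(\delta)F(u^-)\le F(u)\le M^+(\delta)F(u^+)$. Thus $C^+\le M^+$ and $C^-\le1/M^-$.

For the converse, fix $\varepsilon\in(0,\delta)$, and put $t_0=\delta-\varepsilon<T$. Let $\zeta$ be uniformly distributed on a ball $O\subset\mathbf R^n$ centred at $0$, independently of $(a,w)$. Let $Z(t)=z_0$ be non-random for $t<t_0$, and let $Z(t)=\iota(\zeta)$ for $t\ge t_0$. Here $\iota:\mathbf R^n\to\mathbf R^d$ is a Borel isomorphism. For small $\eta>0$, take

$$\varphi(x,z,t)=\eta^{-1}|O|\,\mathbb I_{[t_0,t_0+\eta]}(t)\,\gamma_\varepsilon(\iota^{-1}(z)-x).$$

Since $\gamma_\varepsilon$ is Lipschitz, as $\eta\to0$ we have, uniformly in $u$,

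$$F(u)\to F_0(u):=|O|\,\mathbf E\,\gamma_\varepsilon(\zeta-y^u(t_0)).$$

If $u\in\mathcal U_0$, then $y^u(t_0)$ is independent of $\zeta$. So $F_0(u)=\mathbf E\int_O\gamma_\varepsilon(x-y^u(t_0))\,dx$. The laws of $y^u(t_0)$ are tight, so this tends to $1$ as $O\uparrow\mathbf R^n$, uniformly in $u\in\mathcal U_0$.

A control from $\mathcal U_\delta$ may use $\zeta$ from time $0$. Put $a'=a+\int_0^{t_0}f_0(z_0,s)\,ds$. Given $(a,\zeta)$, the prophet faces problem (4.1) at the point $(\delta,\zeta-a')$. Its payoff is Lipschitz in $\zeta-a'$, uniformly in the control. Nearly optimal controls can therefore be chosen measurably, one for each small cube. Hence

$$\operatorname*{opt}_{\mathcal U_\delta}F_0=\mathbf E\int_Oq^\pm_\varepsilon(\delta,x-a')\,dx\ \longrightarrow\ \int q^\pm_\varepsilon(\delta,x)\,dx\qquad\text{as }O\uparrow\mathbf R^n .$$

The last integral tends to $M^\pm(\delta)$ as $\varepsilon\to0$. $\square$

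### 4.4. Proof of Corollary 3.1

*Part 1.* We verify the known formula for the envelopes. In dimension one, for $k\in\mathbf R$, let

$$Q_k(t,x)=\int_{|x|}^\infty\frac rt\,\gamma_t(r-kt)\,dr=\gamma_t(|x|-kt)+k\int_{|x|}^\infty\gamma_t(r-kt)\,dr .$$

The first form shows that $Q_k>0$, and that $\partial_xQ_k=-(x/t)\gamma_t(|x|-kt)$ is continuously differentiable. The second form shows that

$$\partial_tQ_k=\tfrac12\partial_x^2Q_k+k|\partial_xQ_k| .$$

Hence $Q(t,x)=\prod_iQ_{\pm K_i}(t,x_i)$ solves (2.1). By scaling, $\|Q(\varepsilon,\cdot)-\gamma_\varepsilon\|_{L_1}\to0$ as $\varepsilon\to0$. Lemmas 2.2 and 2.1 give

$$|Q(t,x)-q^\pm_\varepsilon(t,x)|\le C(t-\varepsilon)^{-n/2}\|Q(\varepsilon,\cdot)-\gamma_\varepsilon\|_{L_1}.$$

So $q^\pm=Q$. Finally,

$$\int_{\mathbf R}Q_k(t,x)\,dx=2\int_0^\infty\frac{r^2}t\,\gamma_t(r-kt)\,dr=2\,\mathbf E(\xi+k\sqrt t)_+^2 .$$

*Part 2.* Translating $\Delta$ changes neither $M^\pm$ nor $\ell$. The centre of the smallest ball containing $\Delta$ lies in $\Delta$, so we may assume that it is $0$. Then $S$ is $R$-Lipschitz.

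By Proposition 4.1, $|\nabla q^\pm_\varepsilon|\le(|x|/t+R)\,q^\pm_\varepsilon$. By Lemma 2.1, the right side has a majorant that is integrable on $(0,\delta]\times\mathbf R^n$ and does not depend on $\varepsilon$. Integrate (2.1) for $q_\varepsilon^\pm$, starting from $q_\varepsilon^\pm(\varepsilon,\cdot)=\gamma_\varepsilon$, and let $\varepsilon\to0$. This gives

$$M^\pm(t)=1+\int_0^t\!\!\int H^\pm(\nabla q^\pm(s,x))\,dx\,ds .$$

Fix $t$, and let $X$ be the process of Theorem 3.1 with $t$ in place of $\delta$. Then $X(t)$ has density $q^\pm(t,\cdot)/M^\pm(t)$. Therefore

$$\pm\frac d{dt}\log M^\pm(t)=\mathbf E\,S(\pm\chi),\qquad \chi:=-\nabla\log q^\pm(t,X(t)).\tag{4.5}$$

Put $\alpha_s=\alpha^\pm(s,X(s))$. This process is a martingale, because $\nabla h^\pm(s,w(s))$ is a martingale under the Wiener measure. Also, $\alpha_t=\nabla\log g^\pm(t,X(t))$. Thus

$$\chi=\frac{X(t)}t-\alpha_t=\frac{w(t)}t+\frac1t\int_0^t(\alpha_s-\alpha_t)\,ds,\qquad \mathbf E|\alpha_s-\alpha_t|^2\le\mathbf E|\alpha_t|^2\le R^2 .$$

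It follows that the right side of (4.5) differs from $\mathbf E\,S(\pm w(t)/t)=\ell/\sqrt t$ by at most $R^2$. It remains to integrate over $t\in(0,\delta)$ and use $\log C^\pm=\pm\log M^\pm$. $\square$

### 4.5. Proof of Theorem 3.3

*Part 1.* Put

$$B(s)=2\int_0^sb(Z(r),r)\,dr,\qquad N(s)=\int_0^s\beta(u(r),Z(r),r)\,dw(r).$$

Given $(a,Z)$, the process $N$ is a Gaussian martingale with covariance $B$, whatever the control is. For $s\in(0,T]$, let $s'$ be the largest point of $\{2^{-j}T:\ j\ge1\}$ that does not exceed $s$. Thus $s/2\le s'\le s$. Using a Borel selector, we would like to take

$$\hat u^\pm(s)\in\operatorname*{argmax}_{v\in\Delta}\ \pm f(v,Z(s),s)\cdot B(s')^{-1}N(s').\tag{4.6}$$

If $\beta$ does not depend on the control, then neither does $N$, and (4.6) defines a control in $\mathcal U_0$. Following Dokuchaev (2019), Section 2, we take $\beta$ in this part to be the positive definite square root of $2b$. The other square roots are treated at the end of the proof.

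Condition on $(a,Z)$. We show that, for every $u\in\mathcal U_T$ and $t\in(0,T]$, the densities of $y(t)-a$ satisfy

$$C^{-1}p^{\hat u^-}\le p^u\le Cp^{\hat u^+}\quad\text{a.e.}\tag{4.7}$$

This implies the claim.

Fix $x$, and put $\theta=B(t)^{-1}x$. Let $\tilde{\mathbf P}$ have density $\exp(\theta\cdot N(t)-x\cdot\theta/2)$. Under $\tilde{\mathbf P}$, the process $\tilde N(s)=N(s)-B(s)\theta$ is a Gaussian martingale with covariance $B$. So Lemma 2.1 applies to

$$\tilde y(s)=\tilde N(s)+\int_0^sf\,dr,\qquad\text{and}\qquad \tilde y(t)=y(t)-a-x .$$

Let $O$ be a ball centred at $0$ with radius at most $\min(\sqrt t,1/|\theta|)$. Then

$$\mathbf P(y(t)-a\in x+O)=e^{-x\cdot\theta/2}\,\tilde{\mathbf E}\Big[\mathbb I_O(\tilde y(t))\exp\Big(-\theta\cdot\tilde y(t)+\int_0^t\theta\cdot f\,ds\Big)\Big].\tag{4.8}$$

Put

$$I^\pm=\int_0^t\operatorname*{opt}_{v\in\Delta}\ \theta\cdot f(v,Z(s),s)\,ds,\qquad m^\pm=|O|\,t^{-n/2}\,e^{I^\pm-x\cdot\theta/2}.$$

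By Lemma 2.1, $\tilde{\mathbf P}(\tilde y(t)\in O)$ is comparable with $|O|t^{-n/2}$. So, for every control, (4.8) lies between $C^{-1}m^-$ and $Cm^+$.

Now take $u=\hat u^\pm$. Since $B(s')^{-1}N(s')=\theta+B(s')^{-1}\tilde N(s')$, we have

$$\Big|\int_0^t\theta\cdot f\,ds-I^\pm\Big|\le2\sup|f|\int_0^t|B(s')^{-1}\tilde N(s')|\,ds\le C+C\int_0^t\frac{|\tilde y(s')|}{s}\,ds=:D .$$

By the Jensen inequality for the probability measure $ds/(2\sqrt{st})$ on $(0,t)$,

$$e^D\le C\int_0^t\exp\big(C|\tilde y(s')|/\sqrt{s'}\big)\,\frac{ds}{2\sqrt{st}} .$$

Apply Lemma 2.1 on $[0,s']$ and on $[s',t]$, and use $e^{C|z|/\sqrt r}\gamma_{Lr}(z)\le C'\gamma_{2Lr}(z)$. We obtain

$$\tilde{\mathbf E}\big[\mathbb I_O(\tilde y(t))\,e^D\big]\le C|O|t^{-n/2}.$$

By the Cauchy–Schwarz inequality,

$$\tilde{\mathbf E}\big[\mathbb I_O(\tilde y(t))\,e^{-D}\big]\ge\frac{\tilde{\mathbf P}(\tilde y(t)\in O)^2}{\tilde{\mathbf E}[\mathbb I_O(\tilde y(t))\,e^{D}]}\ge C^{-1}|O|t^{-n/2}.$$

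Thus (4.8) is at least $C^{-1}m^+$ for $\hat u^+$, and at most $Cm^-$ for $\hat u^-$. Shrinking $O$ and using the Lebesgue differentiation theorem, we get (4.7).

It remains to consider a square root $\beta$ of $2b$ that depends on the control. The bounds for arbitrary controls are unchanged. However, (4.6) is now a recursion with no first step. We start it at time $\tau=2^{-j}T$ and use a fixed control before $\tau$. Given $(a,Z)$, the law of $N$ does not depend on the choice of the root, and the drift is the same functional of $N$ as before, except on $[0,\tau]$. So the state has the law of $y^{\hat u^\pm}(t)$ plus a perturbation of size $O(\tau)$. These laws converge weakly as $\tau\to0$.

They also converge on Borel sets, because their densities have a common Gaussian majorant. Hence the payoffs converge to those of $\hat u^\pm$ above, and the bound on $C^\pm(\delta)$ persists. For such roots, the guarantee by (4.6) is to be understood in this limiting sense.

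*Part 2.* The prophet will imprint a bias at many scales, as in the singular transition probabilities of Fabes and Kenig (1981).

By continuity, there are $t_0\in(0,T)$, $z_0\in\mathbf R^d$, $v_1,v_2\in\Delta$ and a unit vector $e$ such that $b_1<b_2$, where $b_i=e^\top b(v_i,z_0,t_0)e$. Put

$$\mu=\frac{\exp(-b_1)-\exp(-b_2)}\pi>0,\qquad \psi(c)=\exp(-b_1)\,c_+-\exp(-b_2)\,(-c)_+ .$$

Let $\sigma_1,\dots,\sigma_J$ be independent fair signs, independent of $(a,w)$. Let $Z=z_0$ before $t_0$. At time $t_0$, let $Z$ jump to one of $2^J$ points that encode $\sigma$, and stay there. For small $r>0$, put

$$\Theta(x)=\frac1J\sum_{j=1}^J\sigma_j\cos(e\cdot x/r^j).$$

Below, $\|\cdot\|$ is the norm in $L_2(\mathbf P)$. If $u\in\mathcal U_0$, then $y(t_0)$ is independent of $\sigma$. So

$$\|\Theta(y(t_0))\|\le J^{-1/2}.\tag{4.9}$$

We now define a control for the prophet. Put $s_0=0$, $s_j=t_0-r^{2j}$ for $1\le j\le J$, and $s_{J+1}=t_0$. Let

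$$c_j=\sigma_j\cos(e\cdot y(s_j)/r^j),\qquad \xi_j=\sigma_j\cos(e\cdot y(s_{j+1})/r^j).$$

On $[s_j,s_{j+1})$, $1\le j\le J$, use $v_1$ if $c_j\ge0$ and $v_2$ otherwise. At all other times, use $v_1$. This control belongs to $\mathcal U_\delta$ when $r^2<\min(\delta,t_0)$.

Let $\mathcal H_j$ be generated by $a$, $\sigma$ and $w$ up to time $s_j$. In what follows, $J$ is fixed, $r\to0$, and the terms $o(1)$ are uniform.

Given $\mathcal H_j$, the variable $e\cdot(y(s_{j+1})-y(s_j))/r^j$ is Gaussian. Its mean is $o(1)$ and its variance is $2b_i+o(1)$, where $v_i$ is the control in use. Hence

$$\mathbf E(\xi_j\,|\,\mathcal H_j)=\psi(c_j)+o(1).$$

Given $\mathcal H_{j-1}$, the variable $e\cdot y(s_j)/r^j$ is Gaussian with variance tending to infinity. It is therefore asymptotically uniform modulo $2\pi$, and

$$\mathbf E(\psi(c_j)\,|\,\mathcal H_{j-1})=\mu+o(1).$$

Thus, up to $o(1)$, the difference $J^{-1}\sum_j\xi_j-\mu$ is a sum of two averages of martingale differences. Each average has norm at most $J^{-1/2}$. In addition, $\|\xi_j-\sigma_j\cos(e\cdot y(t_0)/r^j)\|=O(r)$. So, for small $r$,

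$$\|\Theta(y(t_0))-\mu\|\le3J^{-1/2}.\tag{4.10}$$

Fix such an $r$. Choose $\eta\in(0,T-t_0)$ so small that $\|\Theta(y(t))-\Theta(y(t_0))\|\le J^{-1/2}$ for all controls and all $t\in[t_0,t_0+\eta]$. On this interval, $\Theta(x)$ is a function of $(x,Z(t))$.

For the reward $\varphi=\eta^{-1}\mathbb I_{[t_0,t_0+\eta]}\,\Theta^2$ and large $J$, (4.9) and (4.10) give

$$\sup_{\mathcal U_0}F\le4/J,\qquad \sup_{\mathcal U_\delta}F\ge(\mu-4J^{-1/2})^2 .$$

For the cost $\varphi=\eta^{-1}\mathbb I_{[t_0,t_0+\eta]}\,(\Theta-\mu)^2$, they give

$$\inf_{\mathcal U_0}F\ge(\mu-2J^{-1/2})^2,\qquad \inf_{\mathcal U_\delta}F\le16/J .$$

Letting $J\to\infty$ completes the proof. $\square$

## 5. Discussion and further research

Dokuchaev (2019) suggests estimating the value function by simulation and dual pathwise optimisation; see Bank *et al* (2026) for a general duality theory. The prophet's value is the simplest bound of this type, since it uses no penalty and no conditional expectations. Under Condition 1.1, Theorem 3.2 gives its exact worst-case accuracy. Theorem 3.3 shows that it carries no multiplicative guarantee once the diffusion is controlled.

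One qualification of Theorem 3.3(1) should be kept in mind. The bound on $C^\pm$ holds as stated. The rule (4.6) is literally an admissible control when $\beta$ does not depend on the control, for example when $\beta$ is the positive definite root of $2b$. Otherwise it has to be started at a small positive time, as explained in the proof.

The exact constants rely on translation invariance and Brownian scaling. We have not treated bounded domains, state-dependent coefficients, or payoffs that depend on the control. When $Z$ changes the shape of the set of available drifts, Theorem 3.3 gives finite constants, but we do not know their values. For controlled diffusion, it would be interesting to find the rate at which the constants grow when the payoff is restricted to a finite spatial resolution.
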